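\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}\def\bnull{\bm{0}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\w{\bm{w}}\def\bv{\bm{v}}
\def\bu{\bm{u}}\def\p{\bm{p}}\def\q{\bm{q}}\def\bc{\bm{c}}
\def\f{\bm{f}}\def\g{\bm{g}}\def\F{\bm{F}}\def\bP{\bm{P}}\def\bxi{\bm{\xi}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cR{\mathcal{R}}\def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}

\title{Attractors of sub-homogeneous positive monotone systems with $n$ components have dimension at most $n$ under bounded heterogeneous time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
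\maketitle

\begin{abstract}
Bounded delays are known to leave the global asymptotic stability of a sub-homogeneous positive monotone system unchanged. We ask what they do to the attractor of a system that is not globally asymptotically stable. For $n$ components and continuously differentiable, time-invariant vector fields with a common degree of sub-homogeneity, we prove that the attractor has box-counting dimension at most $n$ under any given bounded heterogeneous time-varying delays, however large. No irreducibility, hyperbolicity or isolation of equilibria is needed. For degree one, the bound also holds for time-varying vector fields whose Jacobians are locally bounded uniformly in time. For every other degree this extension is false. The dimension itself does depend on the delays. We compute the Hausdorff dimension for a chain of $n$ logistic equations with constant delays: it is one when the delays are equal, and arbitrarily small unequal delays produce each of the values $2,\ldots,n$.
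\end{abstract}

\section{Introduction}\label{sec:intro}

Transmit powers, population densities and concentrations are non-negative quantities. Many models for them preserve the ordering of states and have limited returns to scale, that is, they are \textit{sub-homogeneous positive monotone systems}. The interactions in such models are rarely instantaneous. Once delays are included, the state is a whole segment of trajectory, and a model with $n$ variables becomes infinite-dimensional.

Stability does not notice this change. Feyzmahdavian, Charalambous and Johansson~\cite{FCJ} proved that, within this class, global asymptotic stability under bounded heterogeneous time-varying delays is equivalent to global asymptotic stability without delays. Constant delays had been treated in~\cite{BM}, and later work covers unbounded delays and other monotone systems~\cite{DL,FBJ}. These results concern attraction to a single point. Convergence under irreducibility and strict sub-homogeneity is studied in~\cite{ZJ}, and minimal sets of non-autonomous systems in~\cite{NOS}. In general, however, a sub-homogeneous system has many equilibria, joined by families of connecting orbits, and the number of unstable modes of an equilibrium can tend to infinity with the delay. It is therefore natural to ask \textit{how many dimensions delays can add to the attractor}.

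Attractors of smooth delay equations are known to be finite-dimensional~\cite{MP,Mane}. Recent estimates are stated in terms of exponential dichotomies~\cite{HC} or are derived from adapted metrics~\cite{Ani}. They depend on the delay, as any general estimate must (see Example~\ref{ex:1}). A reduction to $n$ dimensions is available when the delay is sufficiently small~\cite{Chi}. We know of no earlier dimension bound for the present class that is independent of the size of the delays.

We prove that the dimension never exceeds the number $n$ of components. The hypotheses are those of~\cite{FCJ}: continuously differentiable, time-invariant vector fields with a common degree $\alpha>0$, and bounded continuous delays. We also show that the degree, which plays no role in the stability theorem, matters once the vector fields vary in time: the bound survives exactly when $\alpha=1$. Finally, an exact formula for a chain of logistic equations shows that the bound is attained, and that heterogeneity of the delays alone can raise the dimension from $1$ to $n$.

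Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. The results are presented in Section~\ref{sec:results}, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are set in bold, $\R^n_+$ is the non-negative orthant, and $|\cdot|$ is the maximum norm. Inequalities (strict or not), maxima and suprema of vectors are taken componentwise. We write $\partial_j$ for $\partial/\partial x_j$. Spaces of continuous functions on compact intervals carry the supremum norm. The letter $C$ denotes constants that may change from line to line.

\subsection{Preliminaries}

\begin{definition}
A continuously differentiable vector field $\f:\R^n_+\to\R^n$ is \textit{cooperative} if $\partial_jf_i\geq0$ for $i\neq j$, and \textit{order-preserving} if $\partial_jf_i\geq 0$ for all $i,j$. It is \textit{sub-homogeneous of degree} $\alpha>0$ if $\f(\lambda\x)\leq\lambda^\alpha\f(\x)$ for all $\x\in\R^n_+$ and $\lambda\geq1$.
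\end{definition}

Taking $\x=\bnull$, taking $\lambda=1/\mu$, and differentiating at $\lambda=1$, one sees that sub-homogeneity implies
\begin{align}
\f(\bnull)\geq\bnull,\qquad \f(\mu\x)\geq\mu^\alpha\f(\x)\quad(0\leq\mu\leq1),\qquad \sum_j\partial_jf_i(\x)\,x_j\leq\alpha f_i(\x).
\label{eq:sub}
\end{align}

\begin{definition}
Let $\cN(X,\eps)$ be the least number of sets of diameter at most $\eps$ that cover a subset $X$ of a metric space. The (upper) \textit{box-counting dimension} of $X$ is
$\dim_BX=\limsup_{\eps\to0}\log\cN(X,\eps)/\log(1/\eps)$.
\end{definition}

The Hausdorff dimension $\dim_HX$ lies between the topological dimension of $X$ and $\dim_BX$. It does not increase under Lipschitz maps, and the Hausdorff dimension of a countable union is the supremum over its members.

\section{Problem Statement}\label{sec:problem}

We consider the system
\begin{align}
\dot x_i(t)=f_i\bigl(\x(t)\bigr)+g_i\bigl(x_1(t-\tau^i_1(t)),\ldots,x_n(t-\tau^i_n(t))\bigr),\qquad i=1,\ldots,n.
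\label{eq:sys}
\end{align}
Given $\tau_{\max}>0$, the delays are called \textit{admissible} if each $\tau^i_j:\R\to[0,\tau_{\max}]$ is continuous. The state at time $t$ is the function $\x_t\in\mathcal{C}([-\tau_{\max},0],\R^n)$ given by $\x_t(\vartheta)=\x(t+\vartheta)$.

\begin{assumption}\label{as:1}
The vector fields $\f$ and $\g$ are continuously differentiable on $\R^n_+$, $\f$ is cooperative, $\g$ is order-preserving, and both are sub-homogeneous of degree $\alpha>0$.
\end{assumption}

Under this assumption \eqref{eq:sys} is positive and monotone~\cite{Smith,FCJ}. Fix any $\beta>0$ and let $\cB=[0,\beta]^n$.

\begin{definition}
Fix admissible delays. A \textit{trajectory on} $[t_0,t]$ is a continuous function $\x:[t_0-\tau_{\max},t]\to\cB$ that satisfies \eqref{eq:sys} on $[t_0,t]$. The set of final states $\x_t$ of such trajectories is denoted by $\cR(t_0,t)$. The \textit{attractor} $\cA(t)$ is the set of states $\x_t$ of solutions $\x:(-\infty,t]\to\cB$.
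\end{definition}

The set $\cA(t)$ is compact and lies in every $\cR(t_0,t)$. Any uniformly bounded invariant family of non-negative states is contained in $\cA(\cdot)$ when $\beta$ is large. In particular, suppose that $\f(\bv)+\g(\bv)<\bnull$ for some $\bv>\bnull$. Then the same inequality holds at $\lambda\bv$ for $\lambda\geq1$, so all non-negative equilibria lie strictly below $\bv$. The comparison with constant delays in~\cite[Appendix~A]{FCJ} shows that $[\bnull,\bv]$ absorbs bounded sets, and for $\beta\geq|\bv|$ the family $\cA(\cdot)$ is the global pullback attractor~\cite{CLR}. For constant delays it is the usual global attractor. Our upper bounds do not require such a vector $\bv$.

The aim of this paper is to determine how large the dimension of $\cA(t)$ can be, and whether it depends on the delays.

\section{Main Results}\label{sec:results}

\subsection{Sub-homogeneous Positive Monotone Systems}

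The main theorem bounds the size of the attractor, and also of the set of states that remain after a logarithmically long transient.

\begin{theorem}\label{th:1}
Let Assumption~\ref{as:1} hold and let $s>n$. There is a constant $C$, depending only on $\f$, $\g$, $\beta$, $\tau_{\max}$ and $s$, such that for every choice of admissible delays
\begin{align}
\cN\bigl(\cR(t_0,t),\eps\bigr)\leq C\eps^{-s}\qquad\text{whenever }0<\eps\leq\tfrac12\text{ and }t-t_0\geq C\log(1/\eps).
\label{eq:main}
\end{align}
Consequently, $\dim_H\cA(t)\leq\dim_B\cA(t)\leq n$ for all $t$, whatever the value of $\tau_{\max}$.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:th1}.
\end{IEEEproof}

Thus, once the delays are known, $s\log_2(1/\eps)+O(1)$ bits describe the entire delayed state to accuracy $\eps$ after the transient. The size of the delays enters only through the constant. By the embedding theorem of~\cite{Mane,HK}, there are also $2n+1$ continuous linear functionals that together distinguish all states in $\cA(t)$.

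Neither the common degree nor monotonicity can be dropped.

\begin{example}\label{ex:1}
Consider $\dot x(t)=-x(t)+g(x(t-\tau))$ with $\beta=2$ and
\begin{align*}
g(x)=\frac{ax^p}{a-1+x^p}\quad\Bigl(p>1,\ a>\frac{p}{p-1}\Bigr)\qquad\text{or}\qquad g(x)=\frac{2x}{1+x^{10}}.
\end{align*}
The first system is positive and monotone, but its vector fields have degrees $1$ and $p$, where $p$ may be arbitrarily close to $1$. The second is a Mackey--Glass equation, which has degree one but is not monotone. In both cases $g(1)=1$ and $|g'(1)|>1$. The number of roots of $\lambda+1=g'(1)e^{-\lambda\tau}$ in the right half-plane therefore grows linearly with $\tau$. So does the dimension of the local unstable manifold of $x=1$~\cite{Hale}, which is contained in the attractor.
\end{example}

Theorem~\ref{th:1} rests on the following lemma. It says that if distances never grow, and shrink unless they are visible in $n$ coordinates, then only $n$ dimensions survive. The rate of shrinking may be arbitrarily small.

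\begin{lemma}\label{le:cover}
For $s>n$ and $\delta\in(0,1)$ there are $\gamma>0$ and $C_1\geq1$, depending only on $n,s,\delta$, with the following property. Let $m\geq1$, let $D_0,\ldots,D_m$ be pseudometrics on a set $Z$, and let $\pi_0,\ldots,\pi_{m-1}:Z\to\R^n$ satisfy
\begin{align}
|\pi_kx-\pi_ky|\leq D_k(x,y),\qquad D_{k+1}(x,y)\leq(1-\delta)D_k(x,y)+\delta|\pi_kx-\pi_ky|
\label{eq:squeeze}
\end{align}
for all $x,y\in Z$ and $k<m$. If $Z$ has $D_0$-diameter at most $r$, then $Z$ is a union of at most $C_1e^{s\gamma m}$ sets of $D_m$-diameter at most $2re^{-\gamma m}$.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:cover}.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:squeeze} is a squeezing property in the spirit of~\cite{FT}. The usual covering arguments turn such a property into a dimension bound that depends on the squeezing constants~\cite{HC}, and here these deteriorate as $\tau_{\max}$ grows. We remove this dependence by following the Riesz energy of a separated set. The key inequality, \eqref{eq:cone} below, is a discrete relative of the conical density theorems in~\cite[Ch.~11]{Mattila}.

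Two other ideas are borrowed. Our distance is a regularized Thompson metric, in which order-preserving sub-homogeneous maps of degree one are classically non-expansive~\cite{LN}. The observation behind Lemma~\ref{le:lazy}, that a component with slack retains part of it, is familiar from partially asynchronous iterations~\cite{TBT}.
\end{remark}

\subsection{Time-Varying Vector Fields}

Fading channels and seasonal rates lead to vector fields $\f(t,\x)$ and $\g(t,\x)$ in \eqref{eq:sys}.

\begin{assumption}\label{as:2}
For each $t\in\R$, the fields $\f(t,\cdot)$ and $\g(t,\cdot)$ satisfy Assumption~\ref{as:1} with the same $\alpha$. The fields and their Jacobians in $\x$ are continuous in $(t,\x)$, and the Jacobians are bounded on $\R\times\cB$.
\end{assumption}

\begin{theorem}\label{th:2}
If Assumption~\ref{as:2} holds with $\alpha=1$, then all conclusions of Theorem~\ref{th:1} hold.
\end{theorem}

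\begin{IEEEproof}
The proof is in Appendix~\ref{app:th2}.
\end{IEEEproof}

No periodicity or recurrence in time is assumed. Theorem~\ref{th:2} may be viewed as a nonlinear, delayed counterpart of the classical fact that a non-homogeneous Markov chain on $n$ states has at most $n$ extreme entrance laws from the infinite past~\cite{Bla}. It is specific to degree one.

\begin{proposition}\label{pr:1}
Let $\alpha>0$ and $\alpha\neq1$. There are $\beta>0$ and scalar fields $f,g$, periodic in $t$ and satisfying Assumption~\ref{as:2} with degree $\alpha$, such that for every integer $N\geq1$ some admissible delay with $\tau_{\max}=N+1$ gives $\dim_H\cA(0)\geq N+1$.
\end{proposition}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:pr1}.
\end{IEEEproof}

\subsection{A Special Case: A Chain of Logistic Equations}

We now show that the dimension can vary over the whole range from $1$ to $n$. Consider
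\begin{align}
\dot x_i(t)=-x_i(t)^2+x_{i-1}(t)+x_i(t-\tau_i),\qquad i=1,\ldots,n,
\label{eq:chain}
\end{align}
with constant delays $\tau_i\in[0,\tau_{\max}]$, where the term $x_{i-1}$ is zero for $i=1$. Assumption~\ref{as:1} holds with $\alpha=1$, and $\bv=(3,\ldots,3)$ satisfies $\f(\bv)+\g(\bv)<\bnull$. With $\beta=3$, the set $\cA=\cA(0)$ is therefore the global attractor.

\begin{theorem}\label{th:3}
For $1\leq b\leq n$ let $I_b=\{i\leq b:\ \tau_i<\tau_j\text{ for all }j\text{ with }i<j\leq b\}$. The global attractor of \eqref{eq:chain} satisfies
\begin{align*}
\dim_H\cA=\max_{1\leq b\leq n}\#I_b.
\end{align*}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:th3}.
\end{IEEEproof}

\begin{example}
Without delays, or with equal delays of any size, $I_b=\{b\}$ and the attractor is one-dimensional. If $\tau_1<\cdots<\tau_d=\tau_{d+1}=\cdots=\tau_n$, then $\dim_H\cA=d$, however small the delays are. The case $d=n$ shows that the bound $n$ in Theorems~\ref{th:1} and~\ref{th:2} is optimal for every $\tau_{\max}>0$.
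\end{example}

The set $I_b$ consists of those of the first $b$ components that grow from zero faster than all later ones among the first $b$. They play the role of the distinguished classes in the Frobenius theory of reducible matrices~\cite{Sch}. Delays preserve the signs of the growth rates but can change their order, and the dimension depends on the order.

\section{Conclusions and Future Directions}\label{sec:concl}

Under Assumption~\ref{as:1}, bounded delays can change the dimension of the attractor but cannot raise it above the number of components. For time-varying vector fields satisfying Assumption~\ref{as:2}, this bound holds in general only for degree one. We have not determined whether \eqref{eq:main} holds with $s=n$, or whether $\cA(t)$ is always covered by countably many Lipschitz images of $\R^n$. Unbounded delays and cones other than the orthant also remain to be studied.

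\appendix

\subsection{Technical Lemmas}\label{app:tech}

In Appendices~\ref{app:tech}--\ref{app:th2} we rescale time so that $\tau_{\max}=1$, and shift it so that the final time in \eqref{eq:main} is $0$. Choose $L\geq1$ with $\sum_j(|\partial_jf_i(\p)|+\partial_jg_i(\q))\leq L$ for all $i$ and all $\p,\q\in\cB$, and put $\tilde\f(\p)=\f(\p)+L\p$. By \eqref{eq:sub}, $\tilde\f$ and $\g$ are non-negative and order-preserving on $\cB$. Moreover,
\begin{align}
\sum_j\bigl(\partial_j\tilde f_i(\p)+\partial_jg_i(\q)\bigr)\leq2L,\qquad\text{and every trajectory satisfies }\dot\x\geq-L\x.
\label{eq:L}
\end{align}
This and the next two lemmas hold under either assumption; a possible dependence of the fields on $t$ is suppressed.

For $t\leq0$, let $\kappa(t)=e^{Lt}$ and define
\begin{align*}
\xi^{\x}_i(t)=\log\bigl(x_i(t)+\kappa(t)\bigr)\in[Lt,\log(1+\beta)],\qquad d_t(\x,\y)=\max_{[t-1,t]}|\bxi^{\x}-\bxi^{\y}|.
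\end{align*}
Since $\|\x_0-\y_0\|\leq(1+\beta)d_0(\x,\y)$, it suffices to construct coverings for $d_0$.

Let $\x,\y$ be trajectories with the same delays and let $\bu=\bxi^{\y}-\bxi^{\x}$. For $\sigma\in[0,1]$, the function $z_j^\sigma=\exp(\xi_j^{\x}+\sigma u_j)-\kappa$ lies between $x_j$ and $y_j$. Given $i$, $t$ and $\sigma$, write
\begin{align*}
p_j=z^\sigma_j(t),\quad q_j=z_j^\sigma(t-\tau^i_j(t)),\quad \hat p_j=p_j+\kappa(t),\quad\hat q_j=q_j+\kappa(t-\tau^i_j(t)),
\end{align*}
and define the non-negative quantities
\begin{align*}
a^\sigma_{ij}=\frac{\partial_j\tilde f_i(\p)\,\hat p_j}{\hat p_i},\qquad
b^\sigma_{ij}=\frac{\partial_jg_i(\q)\,\hat q_j}{\hat p_i},\qquad
c^\sigma_i=\frac{\tilde f_i(\p)+g_i(\q)+2L\kappa(t)}{\hat p_i}.
\end{align*}
Their integrals over $\sigma\in[0,1]$ are denoted by $a_{ij}(t)$, $b_{ij}(t)$ and $c_i(t)$.

\begin{lemma}\label{le:log}
With this notation,
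\begin{align}
\dot u_i(t)&=-c_iu_i(t)+\sum_ja_{ij}u_j(t)+\sum_jb_{ij}u_j(t-\tau^i_j(t)),\label{eq:lin}\\
\sum_j(a^\sigma_{ij}+b^\sigma_{ij})&\leq c^\sigma_i+(\alpha-1)\frac{f_i(\p)+g_i(\q)}{\hat p_i}\leq(\alpha+1)(c_i^\sigma+L),\label{eq:row}\\
c_i^\sigma+L&\leq e^{(\alpha+2)d_t(\x,\y)}\bigl(\dot\xi^{\x}_i(t)+2L\bigr).\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $c_i^0=\dot\xi_i^{\x}+L$ and $c_i^1=\dot\xi_i^{\y}+L$, while
\begin{align*}
\partial_\sigma c_i^\sigma=-c_i^\sigma u_i(t)+\sum_ja^\sigma_{ij}u_j(t)+\sum_jb^\sigma_{ij}u_j(t-\tau^i_j(t)).
\end{align*}
Integration over $\sigma$ gives \eqref{eq:lin}. As $\kappa$ is increasing, \eqref{eq:sub} and \eqref{eq:L} yield
\begin{align*}
\hat p_i\sum_j(a_{ij}^\sigma+b_{ij}^\sigma)\leq\alpha\bigl(f_i(\p)+g_i(\q)\bigr)+Lp_i+2L\kappa(t),
\end{align*}
which is the first inequality in \eqref{eq:row}. The second follows from $-L\leq(f_i(\p)+g_i(\q))/\hat p_i\leq c_i^\sigma$. Hence $|\partial_\sigma c_i^\sigma|\leq(\alpha+2)(c_i^\sigma+L)d_t(\x,\y)$, and \eqref{eq:c} follows.
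\end{IEEEproof}

\begin{lemma}\label{le:lazy}
Let $\omega_1,\ldots,\omega_n>0$ and $\eta\in[0,1]$. Suppose that $\bu$ satisfies \eqref{eq:lin} on $[k,k+1]$, and that for every $i$
\begin{align}
\sum_j(a_{ij}+b_{ij})\omega_j\leq(c_i+\eta)\omega_i\ \text{ on }[k,k+1],\qquad\int_k^{k+1}c_i\,dt\leq V.
\label{eq:weights}
\end{align}
Then $U(t)=e^{-\eta t}\max_i|u_i(t)|/\omega_i$ satisfies
\begin{align*}
\max_{[k,k+1]}U\leq(1-\delta)\max_{[k-1,k]}U+\delta\,U(k),\qquad\delta=e^{-V-1}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $D=\max_{[k-1,k]}U$ and, for either sign, let $v_i(t)=D\omega_ie^{\eta t}\pm u_i(t)$. Then $\bv\geq\bnull$ on $[k-1,k]$, and by \eqref{eq:weights} it satisfies \eqref{eq:lin} with ``$\geq$'' in place of ``$=$''. Since $a_{ij},b_{ij}\geq0$, the comparison principle gives $\bv\geq\bnull$ on $[k,k+1]$. Hence $\dot v_i\geq-c_iv_i$ there, and
$v_i(t)\geq e^{-V}v_i(k)\geq e^{-V}\omega_ie^{\eta k}(D-U(k))$.
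Dividing by $\omega_ie^{\eta t}$ gives $U(t)\leq D-\delta(D-U(k))$.
\end{IEEEproof}

The next two lemmas require time-invariant fields. Their constants are the same for all admissible delays. We write $\F=\f+\g$ and $\bP=\tilde\f+\g$.

\begin{lemma}\label{le:harnack}
Under Assumption~\ref{as:1}, there are $T_0>0$ and $\Lambda\geq L$ such that every trajectory on $[t-T_0,t]$ satisfies $|\dot x_i(t)|\leq\Lambda x_i(t)$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Take $t=0$. We use repeatedly that $e^{Lt}\x(t)$ is non-decreasing, by \eqref{eq:L}.

We first claim that, for some $H\geq2$, all trajectories on $[-H,0]$ satisfy $\x(0)\leq H\x(-1)$. Otherwise there are trajectories $\x^k$ on $[-k,0]$, each with its own delays, with $x_i^k(0)>kx^k_i(-1)$ for some $i$. Pass to a subsequence along which $i$ is fixed and $x^k_j(-l)/x^k_j(0)$ converges for every $j$ and every integer $l\geq1$. Here $0/0$ is read as $1$. Let $J$ be the set of indices $j$ for which one of these limits is zero. Then $i\in J$. A zero limit stays zero when $l$ is increased, so there is one $l$ such that
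\begin{align}
x_j^k(-l)/x_j^k(0)\to0\qquad\text{for all }j\in J.
\label{eq:ratio}
\end{align}
We drop the superscript $k$; constants below do not depend on it. Put $w_j=0$ for $j\in J$, and $w_j=\max_{[-l-2,0]}x_j$ for $j\notin J$. By the definition of $J$, there is $\mu\in(0,1]$ such that $\x\geq\mu\w$ on $[-l-2,0]$ for all large $k$.

Let $j\in J$. Since $w_j=0$, \eqref{eq:sub} gives $P_j(\mu\w)\geq\mu^\alpha P_j(\w)$. Thus $\dot x_j\geq-Lx_j+\mu^\alpha P_j(\w)$ on $[-l-1,-l]$, so that $P_j(\w)\leq Cx_j(-l)$. On $[-l,0]$, monotonicity and \eqref{eq:L} give
\begin{align*}
\dot x_j(t)\leq P_j(\w)+2L\max_{j'\in J}\max_{[t-1,t]}x_{j'}.
\end{align*}
Gronwall's inequality now yields $\max_{j\in J}x_j(0)\leq C\max_{j\in J}x_j(-l)$. This contradicts \eqref{eq:ratio} and proves the claim.

Let $T_0=H+1$. A trajectory on $[-T_0,0]$ satisfies $\x(0)\leq H^2\x(-2)$. With $\w=\max_{[-2,0]}\x$ and $\mu=e^{-4L}H^{-2}$, we therefore have $\mu\w\leq\x\leq\w$ on $[-2,0]$. Integration over $[-1,0]$ gives $x_i(0)\geq e^{-L}P_i(\mu\w)\geq e^{-L}\mu^\alpha F_i(\w)$. Hence
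\begin{align*}
-Lx_i(0)\leq\dot x_i(0)\leq P_i(\w)=F_i(\w)+Lw_i\leq\bigl(e^L\mu^{-\alpha}+L/\mu\bigr)x_i(0).
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{le:quiet}
Under Assumption~\ref{as:1}, for every $\zeta>0$ there is $C_\zeta$ such that every trajectory on an interval $[t_0,t_0+T]$ satisfies $\int_{t_0}^{t_0+T}|\dot\x|\,dt\leq\zeta T+C_\zeta$.
\end{lemma}

\begin{IEEEproof}
The speeds of all trajectories are bounded by one constant $M$. If the lemma fails, there are thus trajectories $\x^k$ on $[0,T_k]$ with $T_k\to\infty$ and $\int_0^{T_k}|\dot\x^k|\,dt>\zeta T_k$. Extend $\x^k|_{[0,T_k]}$ by constants to an element of the space of $M$-Lipschitz functions $\R\to\cB$. This space is compact and metrizable under locally uniform convergence. Average the point masses at the shifts $\x^k(\cdot+t)$ over $\sqrt{T_k}\leq t\leq T_k-\sqrt{T_k}$. Along a subsequence, the averages converge weakly to a shift-invariant probability measure $\nu$. By passing to the limit in integrated form, every $\x$ in the support of $\nu$ satisfies
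\begin{align}
\f(\x(t))+\g\Bigl(\min_{[t-1,t]}\x\Bigr)\leq\dot\x(t)\leq\f(\x(t))+\g\Bigl(\max_{[t-1,t]}\x\Bigr)\quad\text{for a.e. }t\in\R.
\label{eq:incl}
\end{align}
By the Poincar\'e recurrence theorem, $\nu$-almost every $\x$ is recurrent: $\x(\cdot+t_l)\to\x$ for some $t_l\to\infty$. We show that every recurrent solution of \eqref{eq:incl} is an equilibrium.

Let $\w=\sup_\R\x$. From $\dot\x\leq-L\x+\bP(\w)$ on $\R$ and boundedness, we get $L\w\leq\bP(\w)$, that is, $\F(\w)\geq\bnull$. By \eqref{eq:sub}, $\F(\mu\w)\geq\bnull$ for all $\mu\in[0,1]$. Suppose that $\x\geq\mu\w$ on $[t-1,t]$. By comparison, $\z=\x-\mu\w$ is non-negative at all later times, and so $\dot\z\geq-L\z$ after time $t$. In particular,
\begin{align*}
\mu(t)=\max\{\mu\in[0,1]:\ \x\geq\mu\w\text{ on }[t-1,t]\}
\end{align*}
is non-decreasing. By recurrence, it is a constant $\mu$. If $\mu<1$, then each $z_i$ with $w_i>0$ is positive at some time, and hence at all later times. This gives $\mu(t)>\mu$ for large $t$, a contradiction. So $\mu=1$ and $\x\equiv\w$, and \eqref{eq:incl} gives $\F(\w)=\bnull$.

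The continuous functional $\Psi(\x)=|\F(\x(0))|+L\max_{[-1,0]}|\x(\cdot)-\x(0)|$ therefore vanishes $\nu$-almost everywhere. But $|\dot\x^k(t)|\leq\Psi(\x^k(\cdot+t))$ for $1\leq t\leq T_k$, so $\int\Psi\,d\nu\geq\zeta$. This contradiction proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:cover}}\label{app:cover}

By scaling, let $r=1$. Since $s>n$, there is a positive integer $R$ with $(2R)^n(2/R)^s\leq1/2$. Put $C_2=2^{s+1}(2R)^n$, define $\gamma$ by $e^{2s\gamma}=1+\delta/(4C_2)$, and let $\eps=e^{-\gamma m}$.

Let $Y\subseteq Z$ consist of $N\geq2$ points at mutual $D_m$-distances greater than $\eps$. We prove that $N\leq(2C_2+1)\eps^{-s}$. The closed $\eps$-balls around a maximal such set then give the required covering. Note that $D_{k+1}\leq D_k$, so $\eps<D_k\leq1$ for distinct points of $Y$.

Call an ordered pair of distinct points of $Y$ \textit{steep at time} $k$ if $|\pi_kx-\pi_ky|\leq D_k(x,y)/2$. Let $E_k$ be the sum of $D_k(x,y)^{-s}$ over all ordered pairs of distinct points of $Y$, and let $S_k$ be the same sum over the steep pairs. By \eqref{eq:squeeze}, the distance of a steep pair is multiplied by at most $1-\delta/2$ in the next step. Hence
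\begin{align}
N(N-1)\leq E_k\leq N(N-1)\eps^{-s},\qquad E_{k+1}\geq E_k+\tfrac{\delta}{2}S_k.
\label{eq:energy}
\end{align}
We claim that for every $k<m$,
\begin{align}
E_k\leq C_2\bigl(N\eps^{-s}+S_k\bigr).
\label{eq:cone}
\end{align}

Fix $k$ and drop it from the notation. For $\rho>0$ and $x\in Y$, let $\phi(x)\geq1$ be the number of $y\in Y$ with $D(x,y)\leq2\rho$ and $|\pi x-\pi y|\leq\rho/R$. For $z\in Y$, the map $\pi$ sends the ball $\{x\in Y:D(z,x)\leq\rho\}$ into a cube of side $2\rho$. Cutting this cube into $(2R)^n$ cubes of side $\rho/R$ partitions the ball. The part containing $x$ has at most $\phi(x)$ points, so the sum of $1/\phi$ over the ball is at most $(2R)^n$. By the symmetry of $D$ and the inequality $a+a^{-1}\geq2$,
\begin{align*}
\#\{(z,x):D(z,x)\leq\rho\}\leq\sum_{(z,x):\,D(z,x)\leq\rho}\frac{\phi(z)}{\phi(x)}\leq(2R)^n\sum_z\phi(z).
\end{align*}
A pair of distinct points that is counted in $\sum_z\phi(z)$ and is not steep has $D\leq2\rho/R$. Therefore
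\begin{align*}
\sum_z\phi(z)\leq N+\#\{\text{steep pairs with }D\leq2\rho\}+\#\{\text{pairs of distinct points with }D\leq2\rho/R\}.
\end{align*}
Combine the last two displays, multiply by $s\rho^{-s-1}$ and integrate over $\rho\geq\eps$. The result is
\begin{align*}
E\leq(2R)^n\bigl(N\eps^{-s}+2^sS+(2/R)^sE\bigr),
\end{align*}
and \eqref{eq:cone} follows from the choice of $R$.

If $S_k\geq E_k/(2C_2)$ for all $k<m$, then $E_m\geq e^{2s\gamma m}E_0=\eps^{-2s}E_0$, which contradicts the bounds in \eqref{eq:energy}. So $S_k<E_k/(2C_2)$ for some $k$. For this $k$, \eqref{eq:cone} gives $N(N-1)\leq E_k\leq2C_2N\eps^{-s}$, as required.

\subsection{Proof of Theorem~\ref{th:1}}\label{app:th1}

Fix admissible delays and numbers $n<s<s'<s''$. For integers $m,J\geq1$, consider the trajectories on $[-Jm-1-T_0,0]$. By Lemma~\ref{le:harnack}, they satisfy $|\dot\bxi|\leq\Lambda$ on $[-Jm-1,0]$. Divide $[-Jm,0]$ into $J$ \textit{blocks} of the form $[k,k+m]$.

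Put $V=e^{\alpha+2}(\Lambda+2L)$ and $A=(\alpha+1)V$. By \eqref{eq:row} and \eqref{eq:c}, the coefficients of any pair of these trajectories satisfy
\begin{align}
c_i^\sigma\leq V,\qquad\sum_j(a_{ij}^\sigma+b_{ij}^\sigma)\leq A\qquad\text{whenever }t\in[-Jm,0]\text{ and }d_t\leq1.
\label{eq:crude}
\end{align}
Let $B=e^{Am}$. By \eqref{eq:lin}, Gronwall's inequality and continuity, on each block
\begin{align}
d_k\leq\frac1{2B}\quad\Longrightarrow\quad d_t\leq Bd_k\ \text{ for }k\leq t\leq k+m.
\label{eq:expand}
\end{align}
Let $\gamma$ and $C_1$ be given by Lemma~\ref{le:cover} for $\delta=e^{-V-1}$. The constants $A$, $\gamma$ and $C_1$ do not depend on $m$.

Call a block \textit{quiet} for $\x$ if $\int_{k-1}^{k+m}|\dot\x|\,dt\leq r_m$, where $r_m\in(0,1/2]$ is chosen below. The proof has three steps: we construct weights on a quiet block, deduce a covering for that block, and iterate.

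\textbf{Step i)} Let $Z$ be a set of trajectories of $d_k$-diameter at most $r_m/B$, and let the block $[k,k+m]$ be quiet for some $\x\in Z$. By \eqref{eq:expand}, $Z$ has $d_t$-diameter at most $r_m$ throughout the block. With $K=3Am$, we construct weights $\omega_j\in[1,K^n]$ such that, for all pairs in $Z$, all $i$ and $\sigma$, and all $t$ in the block,
\begin{align}
\sum_j(a_{ij}^\sigma+b_{ij}^\sigma)\omega_j\leq\Bigl(c_i^\sigma+\frac1m\Bigr)\omega_i.
\label{eq:goal}
\end{align}

Let $h_j=x_j(k)+\kappa(k)$ and $G=e^{\Lambda m+1}$. All the numbers $\hat p_j$ and $\hat q_j$ that occur lie in $[h_j/G,\,Gh_j]$. Put $\Gamma=6mLG^2K^n$. List the $h_j$ in decreasing order, and cut the list wherever the ratio of two consecutive terms exceeds $\Gamma$. Number the resulting groups $0,1,\ldots$, and set $\omega_j=K^l$ on group $l$. Fix $i$ and let $S$ be its group.

In earlier groups $\omega_j\leq\omega_i/K$. By \eqref{eq:crude}, these groups contribute at most $\omega_i/(3m)$ to the left side of \eqref{eq:goal}. In later groups $h_j\leq h_i/\Gamma$. By \eqref{eq:L}, these contribute at most $2LG^2K^n\omega_i/\Gamma=\omega_i/(3m)$. It remains to show that
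\begin{align}
\sum_{j\in S}(a_{ij}^\sigma+b_{ij}^\sigma)\leq c_i^\sigma+\frac1{3m}.
\label{eq:group}
\end{align}
Let $\varpi$ be a non-decreasing modulus of continuity on $\cB$ for the Jacobians of $\f$ and $\g$, in the maximum row-sum norm. Choose $h_*>0$ with $2G^2\Gamma^n\varpi(G\Gamma^nh_*)\leq1/(3m)$.

Suppose first that $h_i\leq h_*$. For $j\in S$ we have $p_j,q_j\leq\varrho$, where $\varrho=G\Gamma^nh_i$. Let $\p'$ be obtained from $\p$ by setting the components in $S$ to zero. The mean value theorem and $\tilde f_i\geq0$ give
\begin{align*}
\sum_{j\in S}\partial_j\tilde f_i(\p)p_j\leq\tilde f_i(\p)-\tilde f_i(\p')+\varrho\,\varpi(\varrho)\leq\tilde f_i(\p)+\varrho\,\varpi(\varrho).
\end{align*}
The same estimate holds for $g_i$ at $\q$. Adding the terms in $\kappa$, which total at most $2L\kappa(t)$, we find that the left side of \eqref{eq:group} is at most $c_i^\sigma+2\varrho\,\varpi(\varrho)/\hat p_i$. Since $\varrho/\hat p_i\leq G^2\Gamma^n$, \eqref{eq:group} follows.

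Suppose next that $h_i>h_*$. As the block is quiet, $|\x(t)-\x(k)|\leq r_m$ on $[k-1,k+m]$. Hence $|\dot\x(t)-\F(\x(k))|\leq Lr_m$ on the block, and integration over $[k,k+1]$ gives $|\F(\x(k))|\leq(L+1)r_m$. The points $\p$ and $\q$ lie within $(2+\beta)r_m$ of $\x(k)$, so $|f_i(\p)+g_i(\q)|\leq L(4+\beta)r_m$. We choose $r_m$ so small that
\begin{align*}
|\alpha-1|\,L(4+\beta)\,r_m\,G/h_*\leq1/(3m).
\end{align*}
Then \eqref{eq:row} gives \eqref{eq:group}. The number $r_m$ depends only on $m$, $\f$, $\g$ and $\beta$.

\textbf{Step ii)} Let $Z$ be as in Step i), with $d_k$-diameter at most $r\leq r_m/B$. For $\y,\z\in Z$ and $0\leq l\leq m$, put
\begin{align*}
D_l(\y,\z)=\max_i\max_{t\in[k+l-1,k+l]}e^{-(t-k)/m}\,\frac{|\xi_i^{\y}(t)-\xi_i^{\z}(t)|}{\omega_i},\qquad
(\pi_l\y)_i=e^{-l/m}\,\frac{\xi_i^{\y}(k+l)}{\omega_i}.
\end{align*}
By \eqref{eq:crude}, \eqref{eq:goal} and Lemma~\ref{le:lazy} with $\eta=1/m$, these satisfy \eqref{eq:squeeze}. Also $D_0\leq e\,d_k$ and $d_{k+m}\leq eK^nD_m$. By Lemma~\ref{le:cover}, $Z$ is a union of at most $C_1e^{s\gamma m}$ sets of $d_{k+m}$-diameter at most $\theta r$, where
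\begin{align*}
\theta=2e^2(3Am)^ne^{-\gamma m}.
\end{align*}
We now fix $m$ so large that $\theta<1$ and $2C_1e^{s\gamma m}\leq\theta^{-s'}$.

\textbf{Step iii)} Choose $\zeta>0$ with $\theta(B/\theta)^\zeta\leq\theta^{s'/s''}$. Let $n_j$ be the number of blocks, among the first $j$, that are not quiet for a given trajectory. Almost every time lies in at most two of the intervals $[k-1,k+m]$. Lemma~\ref{le:quiet}, applied with $\zeta r_m/(2m)$, therefore gives $n_j\leq\zeta j+C_3$, where $C_3$ does not depend on $j$, $J$, the trajectory or the delays. With $R_0=r_mB^{-1}(\theta/B)^{C_3}$, it follows that
\begin{align}
R_j:=R_0\,\theta^{j-n_j}B^{n_j}\leq r_mB^{-1}\theta^{js'/s''},\qquad0\leq j\leq J.
\label{eq:radii}
\end{align}

On $[-Jm-1,-Jm]$, the functions $\bxi^{\x}$ are $\Lambda$-Lipschitz and take values in a cube of side at most $CJ$. By the Arzel\`a--Ascoli theorem applied to each unit cube, the trajectories split into at most $CJ^n$ classes of $d_{-Jm}$-diameter at most $R_0$. Split each class further according to which blocks are quiet. This multiplies the number of classes by at most $2^J$, and makes the numbers $R_j$ common to each class.

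Now pass through the blocks in order. On a quiet block subdivide each set by Step ii), and on any other block use \eqref{eq:expand}. By induction, the sets have diameter at most $R_j$ at the end of the $j$th block, and \eqref{eq:radii} shows that the next operation is permitted. With $\eps_J=\theta^{Js'/s''}$, we end with at most
\begin{align*}
CJ^n\bigl(2C_1e^{s\gamma m}\bigr)^J\leq CJ^n\theta^{-s'J}=CJ^n\eps_J^{-s''}
\end{align*}
sets of $d_0$-diameter at most $\eps_J$.

Given $\eps\leq1/2$, take the least $J$ with $(1+\beta)\eps_J\leq\eps$. Then $J\leq C\log(1/\eps)$. Since $\cR(t_0,0)$ shrinks as $t_0$ decreases,
\begin{align*}
\cN\bigl(\cR(t_0,0),\eps\bigr)\leq C\bigl(\log(1/\eps)\bigr)^n\eps^{-s''}\qquad\text{for }t_0\leq-C\log(1/\eps).
\end{align*}
The exponent $s''$ can be taken arbitrarily close to $n$, so \eqref{eq:main} holds for every exponent greater than $n$. The dimension bound follows from $\cA(0)\subseteq\cR(t_0,0)$.

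\subsection{Proof of Theorem~\ref{th:2}}\label{app:th2}

Lemmas~\ref{le:harnack} and~\ref{le:quiet} are no longer available. However, for $\alpha=1$, \eqref{eq:row} gives the first condition in \eqref{eq:weights} with $\omega_i=1$ and $\eta=0$ for every pair of trajectories. By Lemma~\ref{le:lazy}, $d_t\leq d_k$ whenever both solve \eqref{eq:sys} on $[k,0]$, $k$ is an integer and $k\leq t\leq0$.

Let $T\geq1$ be an integer and consider the trajectories on $[-4T,0]$. For integers $-4T\leq k<0$, put
\begin{align*}
W_k(\x)=\sum_i\int_k^{k+1}\bigl(\dot\xi^{\x}_i+2L\bigr)\,dt.
\end{align*}
As $\dot\xi_i^{\x}\geq-L$, the integrand is at least $|\dot\xi_i^{\x}|$. The sum over $k$ telescopes and is at most $WT$, where $W=n(12L+\log(1+\beta))$. Hence $W_k(\x)>W$ for at most $T$ values of $k$.

Each trajectory therefore has some $k<-2T$ with $W_k(\x)\leq W$. Classify the trajectories by the first such $k$ and by the integer parts of the components of $\bxi^{\x}(k+1)$. There are at most $CT^{n+1}$ classes. Each class $Z$ has $d_{k+1}$-diameter at most $r=2W+1$, and hence $d_t$-diameter at most $r$ for $-2T\leq t\leq0$.

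Fix $\x\in Z$, choose integers $-2T\leq k_0<\cdots<k_{T-1}<0$ with $W_{k_l}(\x)\leq W$, and put $k_T=0$. Since $W_k$ depends only on the values of $\bxi$ at $k$ and $k+1$, every $\y\in Z$ has $W_{k_l}(\y)\leq W+2nr$ for $l<T$. By \eqref{eq:c}, Lemma~\ref{le:lazy} applies on $[k_l,k_l+1]$ to all pairs in $Z$ with $V=e^{3r}(W+2nr)$. Thus $D_l=d_{k_l}$ and $\pi_l\y=\bxi^{\y}(k_l)$ satisfy \eqref{eq:squeeze}, with $\delta$ depending only on $n$, $L$ and $\beta$. For any $s>n$, Lemma~\ref{le:cover} gives
\begin{align*}
\cN\bigl(\cR(-4T,0),\,2(1+\beta)re^{-\gamma T}\bigr)\leq CT^{n+1}e^{s\gamma T}.
\end{align*}
The conclusion follows as at the end of Appendix~\ref{app:th1}.

\subsection{Proof of Proposition~\ref{pr:1}}\label{app:pr1}

Choose continuously differentiable functions $\phi,\psi:\R_+\to\R_+$, equal to $x^\alpha$ for $x\geq1/2$, such that $\psi$ is non-decreasing and both $-\phi$ and $\psi$ are sub-homogeneous of degree $\alpha$. For $\alpha>1$ take $\phi=\psi=x^\alpha$. For $\alpha<1$, let $\phi$ be $x^\alpha$ times a smooth non-decreasing cutoff that vanishes near $0$, and let $\psi$ on $[0,1/2]$ be the tangent to $x^\alpha$ at $1/2$.

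Let $e_1,e_2\geq0$ be continuous and $1$-periodic, with mean one, and supported modulo $1$ in $[0,1/3]$ and $[1/3,2/3]$, respectively. Let $\tau$ be continuous and $1$-periodic, with values in $[N,N+1]$, and such that $t-\tau(t)=k-N$ on $[k,k+2/3]$ for every integer $k$. For $b>0$, let $a$ be the time in which the flow of $\dot x=-x^\alpha$ carries $1+b$ to $1$, and let $\Theta$ be its time-$a$ map. Then $\Theta'(1+b)=(1+b)^{-\alpha}$. Write $y_k=x(k)$ and take $\beta=b+2$.

For $\alpha<1$, let $f=-ae_2(t)\phi(x)$ and $g=be_1(t)\psi(x)$. Near the constant sequence $y_k=1$, the equation reduces to
\begin{align*}
y_{k+1}=\Theta\bigl(y_k+b\,y_{k-N}^\alpha\bigr).
\end{align*}
For $\alpha>1$, let $f=-ae_1(t)\phi(x)$ and $g=b(1+b)^{-\alpha}e_2(t)\psi(x)$. Near the constant sequence $y_k=1+b$, it reduces to
\begin{align*}
y_{k+1}=\Theta(y_k)+b(1+b)^{-\alpha}y_{k-N}^\alpha.
\end{align*}
In each case the constant sequence corresponds to a periodic solution with values in $[1,1+b]$. The linearization is $z_{k+1}=\mu_0z_k+\mu_1z_{k-N}$, where $\mu_0=(1+b)^{-\alpha}$, and $\mu_1$ equals $\alpha b(1+b)^{-\alpha}$ for $\alpha<1$ and $\alpha b/(1+b)$ for $\alpha>1$. Fix $b$ so large that $\mu_1>1+\mu_0$. This choice does not depend on $N$.

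All roots of $\lambda^{N+1}=\mu_0\lambda^N+\mu_1$ then satisfy $|\lambda|>1$. The recursion, viewed as a map of $\R^{N+1}$, is thus locally invertible at its fixed point, and the inverse is a contraction in a suitable norm. Every nearby vector $(y_{-N},\ldots,y_0)$ has a backward orbit that stays near the fixed point, and so comes from a solution $x:(-\infty,0]\to[1/2,\beta]$. The Lipschitz map that evaluates a state at $-N,\ldots,0$ therefore sends $\cA(0)$ onto a subset of $\R^{N+1}$ with non-empty interior.

\subsection{Proof of Theorem~\ref{th:3}}\label{app:th3}

Let $\rho_i\in(0,1]$ solve $\rho_i=e^{-\rho_i\tau_i}$. It is strictly decreasing in $\tau_i$, so $I_b=\{i\leq b:\rho_i>\rho_j\text{ for }i<j\leq b\}$. We put $I_0=\emptyset$, and take $t\leq0$ throughout.

We need one fact about the scalar equation
\begin{align}
\dot u(t)=\rho_i\bigl(u(t-\tau_i)-u(t)\bigr)+\phi(t).
\label{eq:scalar}
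\end{align}
Its fundamental solution $X_i$ takes values in $[0,1]$. All its characteristic roots have negative real parts, except for a simple root at $0$. Hence, when $\phi=0$, the bounded solutions on $(-\infty,0]$ are constant~\cite[Ch.~7]{Hale}. If $\phi$ is continuous and integrable on $(-\infty,0]$, every bounded solution therefore has a limit at $-\infty$ and satisfies
\begin{align}
u(t)=u(-\infty)+\int_{-\infty}^tX_i(t-\vartheta)\phi(\vartheta)\,d\vartheta.
\label{eq:voc}
\end{align}
We attach coordinates at $t=-\infty$ to each solution, show that they determine it, and then show that they can be prescribed.

\textbf{Step i)} Let $\x:(-\infty,0]\to[0,3]^n$ solve \eqref{eq:chain}, and put
\begin{align*}
\ell_i(t)=x_i(t)+\rho_i\int_{t-\tau_i}^te^{\rho_i(t-\vartheta)}x_i(\vartheta)\,d\vartheta.
\end{align*}
Since $\dot x_i\geq-3x_i$, we have $x_i\leq\ell_i\leq Cx_i$. Differentiation gives
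\begin{align}
\dot\ell_i=\rho_i\ell_i-x_i^2+x_{i-1}\geq\rho_i\ell_i-\ell_i^2.
\label{eq:ell}
\end{align}
If $\ell_i<\rho_i$ at some time, then backward comparison with the logistic equation gives $x_i=O(e^{\rho_it})$. Otherwise $\underline x=\inf x_i$ is positive. In that case $\dot x_i\geq\underline x-x_i^2$ on $(-\infty,0]$ forces $x_i\geq\sqrt{\underline x}$, and hence $\underline x\geq1$. The same argument shows that $x_i\geq1$ implies $x_{i+1}\geq1$. So $\x$ has a \textit{type} $b\in\{0,\ldots,n\}$, meaning that $x_i=O(e^{\rho_it})$ for $i\leq b$ and $x_i\geq1$ for $i>b$.

Let $i\leq b$. As $e^{-\rho_it}\ell_i$ is bounded, \eqref{eq:ell} shows that $e^{-\rho_it}x_{i-1}$ is integrable. The function $u=e^{-\rho_it}x_i$ solves \eqref{eq:scalar} with $\phi=e^{-\rho_it}(x_{i-1}-x_i^2)$, so the limit
\begin{align*}
c_i(\x)=\lim_{t\to-\infty}e^{-\rho_it}x_i(t)\geq0
\end{align*}
exists. Suppose that $c_i(\x)>0$. From $\dot x_j\geq-3x_j+x_{j-1}$ we get $\liminf_{t\to-\infty}e^{-\rho_it}x_j(t)>0$ for all $j\geq i$. For $i<j\leq b$, the integrability of $e^{-\rho_jt}x_{j-1}$ then gives $\rho_i>\rho_j$. Thus $c_i(\x)=0$ unless $i\in I_b$. We write $\bc(\x)=(c_i(\x))_{i\in I_b}$.

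\textbf{Step ii)} Fix $b$. Put $r_0=2$, and for $1\leq i\leq b$ let $r_i=\rho_i$ if $i\in I_b$ and $r_i=r_{i-1}$ otherwise. By the definition of $I_b$, we have $r_{i-1}>\rho_i$ for $1\leq i\leq b$.

Let $\x,\y$ be solutions of type $b$ with $x_i,y_i\leq Me^{\rho_it}$ for $i\leq b$, and let $\z=\x-\y$. For $i\leq b$, the function $u=e^{-\rho_it}z_i$ solves \eqref{eq:scalar} with $\phi=e^{-\rho_it}z_{i-1}-(x_i+y_i)u$. By \eqref{eq:voc} and Gronwall's inequality,
\begin{align*}
e^{-\rho_it}|z_i(t)|\leq e^{2M/\rho_i}\Bigl(|c_i(\x)-c_i(\y)|+\int_{-\infty}^te^{-\rho_i\vartheta}|z_{i-1}(\vartheta)|\,d\vartheta\Bigr).
\end{align*}
Induction on $i$ gives $|z_i(t)|\leq C|\bc(\x)-\bc(\y)|e^{r_it}$ for $i\leq b$, with $C$ depending on $M$. For $i>b$,
\begin{align*}
\dot z_i=-(x_i+y_i)z_i+z_i(t-\tau_i)+z_{i-1},\qquad x_i+y_i\geq2.
\end{align*}
So $\sup|z_i|\leq\frac12(\sup|z_i|+\sup|z_{i-1}|)$, that is, $\sup|z_i|\leq\sup|z_{i-1}|$. Hence $\|\x_0-\y_0\|\leq C|\bc(\x)-\bc(\y)|$. Letting $b$ vary and $M$ run through the positive integers, we see that $\cA$ is a countable union of Lipschitz images of subsets of the spaces $\R^{\#I_b}$. This proves the upper bound.

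\textbf{Step iii)} Fix $b\geq1$ and $\bc\in[0,1]^{I_b}$, and put $c_i=0$ for the remaining $i\leq b$. We construct a solution of type $b$ with these limits, one component at a time. Let $i\leq b$, and suppose that $0\leq x_{i-1}\leq\min\{3,Ce^{r_{i-1}t}\}$. Solve the $i$th equation from time $-k$ with the history $c_ie^{\rho_it}$. The solution stays in $[0,3]$ and satisfies
\begin{align*}
e^{-\rho_it}x_i(t)=c_i+\int_{-k}^tX_i(t-\vartheta)e^{-\rho_i\vartheta}\bigl(x_{i-1}(\vartheta)-x_i(\vartheta)^2\bigr)\,d\vartheta.
\end{align*}
This gives first the upper bound, and then the lower bound, in
\begin{align*}
c_i-Ce^{\rho_it}\leq e^{-\rho_it}x_i(t)\leq c_i+Ce^{(r_{i-1}-\rho_i)t},
\end{align*}
with $C$ independent of $k$ and $\bc$. A subsequential limit as $k\to\infty$ solves the $i$th equation on $(-\infty,0]$, has the limit $c_i$, and satisfies $x_i\leq Ce^{r_it}$. For $i>b$, the same construction with the constant history $1$ gives a component with values in $[1,3]$.

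By Step ii), the resulting map $\bc\mapsto\x_0$ is Lipschitz. It is injective because $\x_0$ determines the whole past of $x_1,x_2,\ldots$ in turn. Indeed, if $\tau_i>0$ one uses $x_i(t-\tau_i)=\dot x_i(t)+x_i(t)^2-x_{i-1}(t)$ repeatedly, and if $\tau_i=0$ one uses uniqueness for ordinary differential equations. So $\cA$ contains a homeomorphic copy of $[0,1]^{I_b}$, and $\dim_H\cA\geq\#I_b$.

\end{document}
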